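# On the Stability of Event-Triggered Extremum Seeking: A Direct Proof Without Averaging Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Abdelgalil and Poveda on event-triggered extremum seeking with a low-pass filter and a fixed triggering threshold. The setting is theirs: a static, twice continuously differentiable, strongly convex cost with Lipschitz gradient, and a sufficiently small gain. For initial conditions in a compact set and a sufficiently small tuning parameter $\varepsilon$, maximal solutions are complete, have a uniform dwell time, are close to solutions of the target system on compact hybrid time domains, and satisfy a practical stability bound. The proof rests on an exact identity: once the filtered dither is subtracted from the state, the controller obeys the target flow equation with a slightly larger sampling error. One estimate then gives stability of the target system and of both the one-parameter and the two-parameter controllers. No averaging theorem or robustness theorem for hybrid systems is used. The estimate also shows that the residual in the stability bound is $\mathcal O(\varepsilon)$.

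## I. INTRODUCTION

Extremum seeking (ES) minimizes an unknown cost by probing it with a periodic dither. Event-triggered control saves communication by holding a signal until the sampling error reaches a threshold [1]. The two techniques were combined in [2], where the closed loop is studied by averaging.

Abdelgalil and Poveda [3] proposed a design in which the gradient estimate is filtered before it is sampled, and modeled it as a hybrid dynamical system [4]. Their main result [3, Thm. 2] asserts completeness of solutions, a uniform dwell time, closeness to a target system, and semi-global practical stability. It is accompanied by a stability theorem for the target system and by a two-parameter variant. The arXiv text of [3] contains no written-out proofs. It bases the controller theorems on the second-order hybrid averaging theory of [5] and on the hybrid ES framework of [6]. As in [7], that route turns the oscillatory system into a perturbation of its average and then relies on the robustness of well-posed hybrid systems.

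Direct analyses are available for other ES loops. Yang and Fridman [8] subtract an integral term from the state and apply an input-to-state stability (ISS) estimate. Closest to the present work, Rodrigues, Oliveira, Krstić and Jiang [9], [10] treat an event-triggered loop by subtracting a primitive of the oscillation and closing an ISS estimate with a first-exit argument. Their loop has no filter, their costs are quadratic, their results are local, and their inter-event bound shrinks as the dither frequency grows. These results do not cover the theorems of [3].

In this paper, we prove all three theorems of [3] directly, under the same hypotheses. Two features of the controller make this possible. First, the plant input is held between events, so the dither drives a linear filter with an exactly periodic signal. One integration by parts bounds the resulting ripple. Second, subtracting the ripple from both the state and the sampling error leaves the held values unchanged. The ripple therefore acts as additional sampling error, which the Lyapunov function of the target system already tolerates. Stability follows without comparing the controller with any solution of the target system. Closeness is proved separately, by applying the Bolzano–Weierstrass theorem to finitely many jump times.

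Several ingredients are borrowed. The Lyapunov function and the form of the stable set come from [3], and the ISS view of sampling errors from [1]. Exponentially weighted integrals of an oscillation are classical in averaging [11, Ch. 10], [7]. Our closeness argument is an elementary case of the compactness argument in [4, Ch. 6]. The contribution here is the identity (13) and its use together with the dwell time, which replace the general theory.

Section II fixes terminology. Sections III and IV describe the target system and the controllers, and state the theorems. Section V contains the proofs, and Section VI concludes.

## II. PRELIMINARIES

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm, $|\xi|_{\mathcal A}$ for the distance from $\xi$ to a set $\mathcal A$, and $[s]_+=\max\{s,0\}$. Stacked vectors are written $(u,y)$. A function is of class $\mathcal K_\infty$ if it is a homeomorphism of $\mathbb R_{\ge0}$. A continuous function $\beta:\mathbb R_{\ge0}^2\to\mathbb R_{\ge0}$ is of class $\mathcal{KL}$ if $\beta(\cdot,s)$ vanishes at zero and is strictly increasing, and $\beta(\sigma,\cdot)$ decreases strictly to zero for $\sigma>0$.

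### B. Hybrid Dynamical Systems and Their Solutions

A hybrid dynamical system (HDS) flows according to a differential equation on a set $C$ and jumps according to a map $G$ on a set $D$ [4]. A solution $\xi(t,j)$ is indexed by the elapsed time $t$ and the number of jumps $j$. We set $t_0=0$, denote the time of the $j$th jump by $t_j$, and write $\xi_j=\xi(t_j,j)$.

On every flow interval of positive length, $\xi(\cdot,j)$ lies in $C$ and solves the differential equation. At each jump, $\xi(t_{j+1},j)\in D$ and $\xi_{j+1}=G(\xi(t_{j+1},j))$. A solution is *maximal* if it has no proper extension, and *complete* if $t+j$ is unbounded on its domain.

### C. Dwell Time, Closeness, and Stability

**Definition 1.** A solution has *dwell time* $d>0$ if
$$j-i\le 1+(t-s)/d$$
for all $(s,i),(t,j)$ in its domain with $s+i\le t+j$. □

**Definition 2.** Two hybrid arcs are *$(T,\eta)$-close* if every point $(t,j)$ with $t+j\le T$ in the domain of either arc is matched by a point $(s,j)$ in the domain of the other, such that $|t-s|\le\eta$ and the two values differ by less than $\eta$. □

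**Definition 3.** A compact set $\mathcal A$ is *uniformly globally asymptotically stable* (UGAS) if, for some $\beta\in\mathcal{KL}$, all solutions satisfy $|\xi(t,j)|_{\mathcal A}\le\beta(|\xi(0,0)|_{\mathcal A},t+j)$ on their domains. □

## III. EVENT-TRIGGERED HYBRID TARGET SYSTEMS

The following hypothesis is [3, Assumption 2], with the constants named.

**Assumption 1.** The cost $\phi:\mathbb R^n\to\mathbb R$ is $\mathcal C^2$, and $\mu I\preceq\nabla^2\phi\preceq LI$ for some $\mu,L>0$. □

Let $u^\star$ be the minimizer of $\phi$. The state is $\xi=(x,e)\in\mathbb R^{4n}$, where $x=(u,y)$ collects the controller and filter states and $e=(e_u,e_y)$ is the sampling error. The held values are $(\hat u,\hat y)=x-e$. For a gain $k>0$ and a threshold $\rho>0$, define
$$f(x,e)=(f_u,f_y):=\big(-k\hat y,\ \nabla\phi(\hat u)-y\big),$$
$$C=\{\xi:\|e\|^2\le\rho\},\qquad D=\{\xi:\|e\|^2\ge\rho\},\qquad G(x,e)=(x,0).$$
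The target system $\mathcal H$ is
$$\dot x=\dot e=f(x,e)\quad\text{on }C,\qquad \xi^+=G(\xi)\quad\text{on }D.\tag{1}$$
Following [3], let
$$V(x)=(1-k)\big(\phi(u)-\phi(u^\star)\big)+\tfrac k2\|y-\nabla\phi(u)\|^2 .$$

**Theorem 1.** *Let Assumption 1 hold and let $0<k<k^*:=1/(1+L)$. There is $\gamma>0$ such that, for every $\rho>0$, the HDS $\mathcal H$ has a nontrivial solution from every point, its maximal solutions are complete, and the compact set*
$$\mathcal A=\mathcal A(\rho):=\{(x,e):V(x)\le4\gamma\rho,\ \|e\|^2\le\rho\}\tag{2}$$
*is UGAS.* □

This is [3, Thm. 1], whose constants we may take to be $\beta_1=1/(2\gamma)$ and $\beta_2=2\sqrt{\beta_1}$.

## IV. EVENT-TRIGGERED EXTREMUM SEEKING

Let $v:\mathbb R\to\mathbb R^n$ be continuous and $T_v$-periodic, with
$$\int_0^{T_v}v\,d\tau=0,\qquad \frac1{T_v}\int_0^{T_v}vv^\top d\tau=I.\tag{3}$$
The controllers feed the filter with $a^{-1}\phi(\hat u+av(\tau))v(\tau)$ in place of $\nabla\phi(\hat u)$. We denote the difference by
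$$w:=a^{-1}\phi(\hat u+av(\tau))\,v(\tau)-\nabla\phi(\hat u).$$
For $a,\omega>0$, the HDS $\mathcal H_{a,\omega}$ has state $(\xi,\tau)$, with $\tau\ge0$, and dynamics
$$\begin{aligned}&\dot x=\dot e=f(x,e)+(0,w),&&\dot\tau=\omega,&&\xi\in C,\\ &\xi^+=G(\xi),&&\tau^+=\tau,&&\xi\in D.\end{aligned}\tag{4}$$
The distance from $(\xi,\tau)$ to $\mathcal A\times\mathbb R_{\ge0}$ equals $|\xi|_{\mathcal A}$, so we state all bounds in terms of $\xi$. They hold uniformly in $\tau(0,0)$.

### A. The One-Parameter Controller

The Lie-bracket controller of [3] is $\mathcal H_\varepsilon:=\mathcal H_{\varepsilon,\varepsilon^{-2}}$. The following is the main theorem of [3], with a rate added.

**Theorem 2.** *Let Assumption 1 and (3) hold, let $k$ and $\gamma$ be as in Theorem 1, and let $\rho>0$. There is $\beta\in\mathcal{KL}$ with the following property. For all $T,\eta>0$ and $\Delta>\nu>0$, there are $d,\varepsilon^*>0$ such that, for every $\varepsilon\in(0,\varepsilon^*)$, solutions of $\mathcal H_\varepsilon$ exist from every point, and each maximal solution with $|\xi(0,0)|_{\mathcal A}\le\Delta$ satisfies:*

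*(a) Completeness: the solution is complete.*

*(b) Absence of Zeno behavior: it has dwell time $d$.*

*(c) Closeness: $\xi$ is $(T,\eta)$-close to a solution of $\mathcal H$.*

*(d) Stability: on its whole domain,*
$$|\xi(t,j)|_{\mathcal A}\le\beta(|\xi(0,0)|_{\mathcal A},t+j)+\nu .$$

*Moreover, $\nu$ can be replaced in (d) by $2B\varepsilon$, where $B$ depends only on $\phi,v,k,\rho,\Delta$.* □

### B. The Two-Parameter Controller

The corresponding statement for independent $a$ and $\omega$ is [3, Thm. 3].

**Theorem 3.** *Under the hypotheses of Theorem 2, and with the same $\beta$, for all $T,\eta>0$ and $\Delta>\nu>0$ there are $d,a^*>0$ with the following property. For each $a\in(0,a^*)$ there is $\omega^*>0$ such that, for $\omega>\omega^*$, every maximal solution of $\mathcal H_{a,\omega}$ with $|\xi(0,0)|_{\mathcal A}\le\Delta$ satisfies (a)–(d).* □

**Remark 1.** Two points in [3] require interpretation. First, the flow maps displayed there for the controllers have zeros in the $e$-components. This is a misprint: the hold equations [3, Eq. (7)] force $\dot e=\dot x$, as in (4). With $\dot e=0$, a solution starting at $e=0$ would never jump, and (c) would be false. Second, the tolerance in (c) is not quantified in [3]. We allow any $\eta>0$ fixed in advance, as in [5, Thm. 1]. □

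## V. PROOFS

We treat the three systems together, using the single small parameter
$$\delta:=a+\frac1{a\omega}.$$
For $\mathcal H_\varepsilon$ we have $\delta=2\varepsilon$. The target system is included as the case $w\equiv0$, $\delta=0$.

### A. Solutions Between Two Events

During a flow, $\hat u$ and $\hat y$ are constant, so (4) is linear. Its solution is
$$\xi(t,j)=\Phi_{t-t_j}(\xi_j)+\big(0,r_j(t),0,r_j(t)\big),\qquad r_j(t):=\int_{t_j}^t\exp(s-t)\,w(s)\,ds,\tag{5}$$
where $\Phi$ is the flow of the target system:
$$\Phi_s(\xi)=\xi+(b,b),\qquad b=\big(s\,f_u(\xi),\ (1-\exp(-s))f_y(\xi)\big).\tag{6}$$
The map $\Phi$ is jointly continuous, and $\|b\|\le s\|f(\xi)\|$.

Every state lies in $D$ or in the interior of $C$, so from every state one can jump or flow for a positive time. A solution that is not complete has a last flow interval, which is bounded. By (5) and the closedness of $C$, it extends to the right endpoint of this interval, and it can be continued from there. Hence *nontrivial solutions exist from every point, and all maximal solutions are complete.*

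**Lemma 1.** *For each compact $K\subset\mathbb R^{4n}$ there is $M>0$ such that, if $\delta\le1$ and $\xi_j\in K$, then $\|r_j(t)\|\le M\delta$ throughout the $j$th flow interval.*

*Proof.* Taylor's formula gives $w=w_0+w_1$, where
$$w_0=a^{-1}\phi(\hat u)v+(vv^\top-I)\nabla\phi(\hat u),\qquad \|w_1\|\le\tfrac12La\max\|v\|^3 .$$
The contribution of $w_1$ to $r_j$ is at most $\frac12La\max\|v\|^3$.

Since $\hat u$ is constant, (3) shows that $w_0$ has period $T_v/\omega$ in $t$ and mean zero. Since $a\le1$, we have $\|w_0\|\le c/a$, with $c$ depending only on $\phi,v,K$. Thus $P(t)=\int_{t_j}^tw_0\,ds$ satisfies $\|P\|\le cT_v/(a\omega)$. Integration by parts gives
$$\int_{t_j}^t\exp(s-t)w_0\,ds=P(t)-\int_{t_j}^t\exp(s-t)P(s)\,ds,$$
which has norm at most $2cT_v/(a\omega)$. ∎

If $j\ge1$ and the $j$th flow interval ends with a jump, then $\|e\|$ goes from $0$ to at least $\sqrt\rho$ on that interval. Under the hypotheses of Lemma 1, equations (5) and (6) therefore give
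$$\sqrt\rho\le(t_{j+1}-t_j)\|f(\xi_j)\|+M\delta.\tag{7}$$

### B. A Lyapunov Inequality

**Lemma 2.** *If $0<k<1/(1+L)$, there are $\lambda,\gamma>0$ such that*
$$\langle\nabla V(x),f(x,e)\rangle\le-\lambda\big(V(x)-\gamma\|e\|^2\big)\quad\text{for all }x,e.\tag{8}$$

*Proof.* Put $p=\nabla\phi(u)$, $q=y-p$, $Q=\nabla^2\phi(u)$, and $S=(1-k)I-kQ\succeq0$. Then
$$\nabla V=\big((1-k)p-kQq,\ kq\big),\qquad f(x,0)=\big(-k(p+q),\,-q\big).$$
Multiplying out,
$$-\tfrac1k\langle\nabla V,f(x,0)\rangle=\big(p^\top Sp+p^\top Sq+q^\top Sq\big)+k\,p^\top Qp+k\|q\|^2 .$$
The bracket is nonnegative, so the right side is at least $k(\mu\|p\|^2+\|q\|^2)$.

Strong convexity gives $\phi(u)-\phi(u^\star)\le\|p\|^2/(2\mu)$, and $\|Q\|\le L$. Hence both $V$ and $\|\nabla V\|^2$ are bounded by a constant times $\|p\|^2+\|q\|^2$. For some $\lambda>0$, therefore,
$$\langle\nabla V,f(x,0)\rangle\le-\lambda\big(V+\|\nabla V\|^2\big).$$
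Finally, $\|f(x,e)-f(x,0)\|\le(k+L)\|e\|$, and
$$(k+L)\|e\|\,\|\nabla V\|\le\lambda\|\nabla V\|^2+\frac{(k+L)^2}{4\lambda}\|e\|^2 .$$
This proves (8) with $\gamma=(k+L)^2/(4\lambda^2)$. ∎

### C. Dwell Time and Stability

Use this $\gamma$ in (2). Since $V$ is continuous and radially unbounded, $\mathcal A$ is compact. The function
$$U(x,e):=[V(x)-4\gamma\rho]_++[\|e\|^2-\rho]_+$$
is continuous and radially unbounded, and it vanishes exactly on $\mathcal A$. Its minimum over $\{|\xi|_{\mathcal A}\ge s\}$ is thus positive for $s>0$ and tends to infinity with $s$. Its maximum over $\{|\xi|_{\mathcal A}\le s\}$ is finite and tends to zero with $s$. So there are $\alpha_1,\alpha_2\in\mathcal K_\infty$ with
$$\alpha_1(|\xi|_{\mathcal A})\le U(\xi)\le\alpha_2(|\xi|_{\mathcal A}).\tag{9}$$
For $\sigma\ge0$, define
$$K_\sigma=\big\{\xi:|\xi|_{\mathcal A}\le\alpha_1^{-1}(\alpha_2(\sigma))+\sqrt\rho\big\},\qquad N(\sigma)=\frac2{\sqrt\rho}\max_{K_\sigma}\|f\|,$$
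$$\beta(\sigma,s)=\alpha_1^{-1}\Big(\alpha_2(\sigma)\exp\Big(\lambda-\frac{\lambda s}{1+N(\sigma)}\Big)\Big).$$
The function $N$ is positive, continuous and nondecreasing, so $\beta\in\mathcal{KL}$.

**Proposition 1.** *Let $0<k<1/(1+L)$ and $\Delta>0$. Let $M$ be given by Lemma 1 for $K_\Delta$, and put $B=M(2+N(\Delta))$. If $\delta\le1$ and $B\delta<\sqrt\rho$, then every solution with $\sigma:=|\xi(0,0)|_{\mathcal A}\le\Delta$ has dwell time $1/N(\sigma)$ and satisfies*
$$|\xi(t,j)|_{\mathcal A}\le\beta(\sigma,t+j)+B\delta.\tag{10}$$

*Proof.* Define the *ripple* $r$ as the continuous function of $t$ given by
$$\dot r=w-r,\qquad r(0)=0.\tag{11}$$
In Steps 1–3 we work on any initial time interval on which
$$\|r\|\le\sqrt\rho.\tag{12}$$

*Step 1: The ripple is a sampling error.* Let $z=x-(0,r)$ and $\tilde e=e-(0,r)$. Then $z$ does not change at jumps, and $z-\tilde e=(\hat u,\hat y)$. Subtracting (11) from (4) gives, during flows,
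$$\dot z=\big(-k\hat y,\ \nabla\phi(\hat u)-(y-r)\big)=f(z,\tilde e).\tag{13}$$
During flows we also have $\|\tilde e\|\le2\sqrt\rho$. Lemma 2 gives $\frac d{dt}V(z)\le-\lambda(V(z)-4\gamma\rho)$, and so
$$V(z(t))-4\gamma\rho\le\exp(-\lambda t)\big(V(x(0,0))-4\gamma\rho\big).$$
Every point of the domain other than $(0,0)$ is reached by a flow or a jump, so $\|e\|^2\le\rho$ there. Hence $U(z,e)\le\exp(-\lambda t)\,U(\xi(0,0))$ at all points, and (9) yields
$$|\xi(t,j)|_{\mathcal A}\le\alpha_1^{-1}\big(\alpha_2(\sigma)\exp(-\lambda t)\big)+\|r(t)\|.\tag{14}$$
In particular, $\xi(t,j)\in K_\sigma\subset K_\Delta$.

*Step 2: Jumps are separated.* Since $M\delta\le B\delta/2<\sqrt\rho/2$, inequality (7) shows that consecutive jumps are at least $1/N(\sigma)$ apart.

*Step 3: The ripple stays small.* Split the solution of (11) at the jump times:
$$r(t)=r_j(t)+\sum_{i=1}^{j}\exp(t_i-t)\,r_{i-1}(t_i).$$
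Step 2 gives $t-t_i\ge(j-i)/N(\Delta)$. By Lemma 1,
$$\|r(t)\|\le M\delta\Big(2+\sum_{l\ge1}\exp\big(-l/N(\Delta)\big)\Big)\le B\delta<\sqrt\rho.\tag{15}$$

There is therefore no first time at which $\|r\|=\sqrt\rho$. So (12), and with it Steps 1–3, hold on the whole domain. Step 2 gives the dwell time. In particular $j\le1+N(\sigma)t$, which implies
$$t\ge\frac{t+j}{1+N(\sigma)}-1 .$$
Substituting this and (15) into (14) gives (10). ∎

### D. Closeness of Solutions

**Lemma 3.** *Let $k,T,\eta>0$, and let $K$ be compact. For all sufficiently small $\delta$, every maximal solution of (4) with $\xi(0,0)\in K$ is $(T,\eta)$-close to a solution $\xi'$ of $\mathcal H$ with $\|\xi'(0,0)-\xi(0,0)\|<\eta$.*

*Proof.* Otherwise there are maximal solutions $\xi^m$, starting in $K$ and with $\delta_m\to0$, for which no such $\xi'$ exists. Each is complete, so we can cut it at a point where $T+1\le t+j\le T+2$.

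Pass to a subsequence along which the retained parts all have the same number $J$ of jumps. Let $0=t_0^m\le\dots\le t_{J+1}^m$ list the initial time, the jump times and the cutting time. Passing to a further subsequence, we may assume that $t_j^m\to t_j$ for every $j$ and that $\xi^m(0,0)\to\xi'_0$. Define recursively
$$\xi'(t,j)=\Phi_{t-t_j}(\xi'_j)\quad\text{for }t\in[t_j,t_{j+1}],\qquad \xi'_{j+1}=G\big(\xi'(t_{j+1},j)\big).$$

Suppose that $\xi^m(t^m_j,j)\to\xi'_j$, as is the case for $j=0$. By (5), Lemma 1 and the continuity of $\Phi$,
$$\xi^m\big((1-\theta)t_j^m+\theta t_{j+1}^m,\,j\big)\ \longrightarrow\ \xi'\big((1-\theta)t_j+\theta t_{j+1},\,j\big)\tag{16}$$
uniformly in $\theta\in[0,1]$. If $j<J$, taking $\theta=1$ and applying $G$ gives the same supposition for $j+1$. Thus (16) holds for all $j\le J$.

Since $C$ and $D$ are closed, (16) shows that $\xi'$ lies in $C$ on each flow interval of positive length and in $D$ before each jump. So $\xi'$ solves $\mathcal H$. Now match points having the same $j$ and $\theta$. For large $m$, matched times and matched values differ by less than $\eta$. This includes the initial points and all points with $t+j\le T$, a contradiction. ∎

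### E. Proofs of Theorems 1–3

Existence and completeness were proved in Section V-A. Proposition 1 with $\delta=0$ applies for every $\Delta$, and gives the UGAS assertion of Theorem 1.

Given $T,\eta,\Delta,\nu$, choose $\delta^*\le\min\{1,\sqrt\rho/B,\nu/B\}$ so small that Lemma 3 applies to $K=\{|\xi|_{\mathcal A}\le\Delta\}$ whenever $\delta<\delta^*$. For such $\delta$, Lemma 3 gives (c). Proposition 1 gives (b) with $d=1/N(\Delta)$, and (d) with residual $B\delta<\nu$.

For Theorem 2, take $\varepsilon^*=\delta^*/2$ and recall that $\delta=2\varepsilon$. For Theorem 3, take $a^*=\delta^*/2$ and $\omega^*=2/(a\delta^*)$. ∎

**Remark 2.** The constants in [3, Thm. 1] are unspecified, and (a)–(d) do not depend on our choice of them. Let $k>0$ be arbitrary, and let $\mathcal A$ be any compact set that is UGAS for $\mathcal H$, with bound $\beta$. Properties (a) and (c) were proved for all $k$. The classical restarting argument [12] recovers the other two, without the rate.

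Choose $T_0\ge1$ with $\beta(\Delta,T_0)\le\nu/2$. By Lemma 3 and the uniform continuity of $\beta$ on compact sets, for small $\delta$ every maximal solution with $|\xi(0,0)|_{\mathcal A}\le\Delta$ satisfies (d) with residual $\nu/2$ for $t+j\le2T_0+1$. Thus $|\xi|_{\mathcal A}\le\nu<\Delta$ for $T_0\le t+j\le2T_0+1$. Each later point has a predecessor at which $t+j$ is smaller by an amount in $[T_0,T_0+1]$. Restarting there gives $|\xi|_{\mathcal A}\le\nu$ for all $t+j\ge T_0$, by induction. This proves (d). The solutions then remain in a fixed compact set, and (7) gives (b) for small $\delta$. □

## VI. CONCLUSION

For static, smooth, strongly convex costs with Lipschitz gradient and gains $k<1/(1+L)$, the theorems of [3] follow from an integration by parts, a Lyapunov inequality, a geometric series and a finite-dimensional compactness argument. The held input and the linear filter turn the dither into a small additional sampling error, and this gives a residual of order $a+1/(a\omega)$ on compact sets of initial conditions. We obtain no rate for the closeness property (c), and we do not treat dynamic plants or other triggering rules.
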